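# The Exact Price of Forgetting Wrong Guesses in Bandit Classification Against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact passive-aggressive algorithm for bandit feedback (EPABF) makes the same update whichever wrong label it guessed. We ask what a learner loses by forgetting its wrong guesses. We say that a learner has *recall* $m$ if a wrong guess leaves one of $m$ possible marks in its record and it keeps no secret random bits. Consider $K$ labels, at most $s$ of them correct in a trial, a class of $N$ classifiers, and an adaptive adversary. We show that the optimal ratio between the expected mistakes of the learner and those of the best classifier is exactly $\rho=\max(1,s/m)$, on every finite class that predicts $\max(s,2)$ distinct labels at some instance.

Our algorithm reuses the step sizes of EPABF as guessing probabilities. If some classifier makes $L$ expected mistakes, it makes at most $\rho L+O(\sqrt{\rho L\kappa\ln N}+\kappa\ln N)$, where $\kappa=K/\ln(eK/s)$, whatever the horizon $T$. Every ratio in $[1,\rho)$ costs an additive $\Theta(\sqrt T)$. For $K\ge10$ and $N\ge K^4$, the worst-case number of expected mistakes is $\Theta(\rho L+\kappa\ln N)$. Thus forgetting does not affect the ratio when one label is correct, and it doubles the ratio when two labels can be correct.

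**Keywords:** online learning, bandit feedback, support classes, small-loss bounds, imperfect recall.

## 1. Introduction

In classification with bandit feedback, the learner draws a guess $\tilde y^t$ from a distribution $P_t$ and is told only whether the guess is correct. EPABF (Arora and Manwani (2020)) then projects its weights onto the constraints

$$a_t\,\mathbf w_{\tilde y^t}\cdot\mathbf x^t-\mathbf w_r\cdot\mathbf x^t\ge1,\quad\forall r\in[K],\qquad a_t=\frac{\mathbb I_{\{\tilde y^t\text{ is correct}\}}}{P_t(\tilde y^t)}.$$

After a wrong guess $a_t=0$, and $\tilde y^t$ disappears from the problem. The learner has been told that one particular label is wrong, and it forgets which one. The same holds for EPABF-I and EPABF-II, for Banditron (Kakade et al. (2008)), and for Exp3 and Exp4 with binary rewards (Auer et al. (2002a)). Could any other update rule make up for this? If not, how much of a wrong guess has to be remembered?

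The usual $\sqrt T$ regret bounds cannot settle this, because Exp4 already has one. The question matters when the best classifier makes few mistakes, say $L\ll T$. Small-loss bounds for multi-armed bandits go back to Allenberg et al. (2006). For $N$ policies, Lykouris et al. (2018) obtained regret of order $L^{2/3}$. Allen-Zhu et al. (2018) obtained $O(\sqrt{KL\ln(NT)}+K\ln(NT))$, the best published small-loss bound that we know for general finite classes. These algorithms all charge the loss to the action that failed. For a single correct label, Erez et al. (2024) determined the regret in terms of $T$ up to logarithms, and Filmus et al. (2024) obtained $O(K\log_KN)$ mistakes when $L=0$.

Other restrictions on the learner have been studied. Beygelzimer et al. (2019) prove a lower bound for learners that ignore their mistakes entirely, whereas our learners keep the instance and the fact that a mistake occurred. Xu and Zhao (2020) restrict total memory, which we leave unlimited. Forgetting one's own move is a form of imperfect recall (Kuhn (1953)), whose cost in general games is studied by Berker et al. (2025). We know of no earlier result on its cost for small-loss bandit learning.

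Our contributions, all for expected mistakes against an adaptive adversary, are as follows.

1. We give an algorithm with recall $m$ whose mistake bound has leading term $\rho L$ and does not involve $T$. For binary losses and deterministic classifiers, recall $s$ already improves on the bound of Allen-Zhu et al. (2018). The factor $\ln(NT)$ becomes $\ln N/\ln(eK/s)$.
2. We show that no learner with recall $m$ has a better ratio on a class that predicts $\max(s,2)$ distinct labels at some instance. In particular, when any number of labels can be correct, even recall $K-1$ rules out small-loss regret bounds.
3. We show that the term $\kappa\ln N$ is necessary in the worst case when $K\ge10$ and $N\ge K^4$.

## 2. Bandit Classification with Limited Recall

Let $K\ge2$ and $1\le s\le K$. Let $\mathcal H$ be a set of $N\ge2$ maps from an instance space to $[K]$. Trial $t=1,\dots,T$ proceeds as follows.

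1. The adversary presents $\mathbf x^t$.
2. As a function of $\mathbf x^t$ and its record, the learner chooses a distribution $P_t$ on $[K]$. It also chooses, for each label $r$, a distribution $\phi_t(\cdot\mid r)$ on the set of marks $[m]$.
3. The adversary, who knows everything so far, chooses the set $Y^t$ of correct labels, with $1\le|Y^t|\le s$.
4. The guess $\tilde y^t\sim P_t$ is drawn. The record receives $\mathbf x^t$ and whether $\tilde y^t\in Y^t$. If the guess is correct, it also receives $\tilde y^t$. Otherwise it receives only a mark drawn from $\phi_t(\cdot\mid\tilde y^t)$.

We call this a learner with **recall $m$**. Recall $K$ permits ordinary bandit feedback, and EPABF has $s=m=1$. The learner has no secret coins, since these could store the guess. When the marks are deterministic, $P_t$ and $\phi_t$ can be computed from the instances and the past guesses and feedback. The adversary is then the usual adaptive one.

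We write

$$M=\sum_{t=1}^T\mathbb I_{\{\tilde y^t\notin Y^t\}},\qquad L_h=\sum_{t=1}^T\mathbb I_{\{h(\mathbf x^t)\notin Y^t\}},$$

$$\rho=\max\Big(1,\frac sm\Big),\qquad b=\ln\frac{eK}s,\qquad\kappa=\frac Kb,\qquad B=81\kappa\ln N.$$

Since $1\le b\le K/s$, we have $s\le\kappa\le K$. Our algorithm, *support class guessing* (SCG), is derived in Sections 3 and 4.

**Theorem 1 (SCG bound)** *SCG has recall $m$ and needs no knowledge of $T$ or $L_h$. For every adversary and every $h\in\mathcal H$,*

$$\mathbb E[M]\le\rho\,\mathbb E[L_h]+3\sqrt{B\rho\,\mathbb E[L_h]}+13B.$$

**Theorem 2 (Recall lower bound)** *Let $m<s$, and suppose that $\mathcal H$ predicts $s$ distinct labels at some instance. For every learner with recall $m$ and every $0<\mu\le T/(2s)$, there are an adversary and $h\in\mathcal H$ such that*

$$\mathbb E[M]\ge\mu,\qquad\mathbb E[L_h]\le\frac\mu\rho\left(1+\mu\sqrt{\frac2{mT}}\right)^2.$$

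Let $\mathcal H_N$ be the class of the $N$ coordinate maps on $[K]^N$. It represents $N$ experts with arbitrary advice.

**Theorem 3 (Noise-free lower bound)** *Let $K\ge10$, $N\ge K^4$ and $T=\lfloor\kappa\ln N/24\rfloor$. For every learner, of any recall, there are an adversary and $h\in\mathcal H_N$ with $L_h=0$ and $\mathbb E[M]\ge\kappa\ln N/400$.*

These results determine the price of forgetting. With the infimum taken over learners of recall $m$, define

$$\Psi_c(T)=\inf_{\text{learner}}\ \sup_{\text{adversary},\,h}\big(\mathbb E[M]-c\,\mathbb E[L_h]\big).$$

**Theorem 4 (Exact price)**

*(a) Fix $K,s,m$ and a finite class $\mathcal H$ that predicts $\max(s,2)$ distinct labels at some instance. As $T\to\infty$,*

$$\Psi_c(T)=\begin{cases}\Theta(T),&0\le c<1,\\ \Theta(\sqrt T),&1\le c<\rho,\\ O(1),&c>\rho.\end{cases}$$

*(b) Let $K\ge10$ and $N\ge K^4$, and let $L\ge0$ be an integer. Consider the minimax value of $\mathbb E[M]$ on $\mathcal H_N$ for recall $m$, against adversaries with $\min_h\mathbb E[L_h]\le L$. Its supremum $V(L)$ over all horizons satisfies*

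$$\max\Big(\rho L,\frac{\kappa\ln N}{400}\Big)\le V(L)\le\rho L+3\sqrt{B\rho L}+13B.$$

Linear classifiers can predict any label at a nonzero instance. So Theorem 2 applies to every extension of EPABF to several correct labels that keeps recall one, whatever its step sizes. In the original setting of one correct label, we get a positive result instead.

**Corollary 5** *Let $s=m=1$, $\mathbf x^t\in\mathbb R^d$, $\|\mathbf x^t\|\le R$ and $R\Gamma\ge1$. There is a learner with recall one such that, for all $\mathbf u_1,\dots,\mathbf u_K$ with $\sum_v\|\mathbf u_v\|^2\le\Gamma^2$,*

$$\mathbb E[M]\le L+3\sqrt{B'L}+13B',\qquad B'=\frac{81K^2d\ln(1+4R\Gamma)}{\ln(eK)}.$$

*Here $L$ is the expected number of trials in which $\mathbf u$ has margin less than $1$.*

**Proof** Run SCG on a $1/(2R)$-net of the ball of radius $\Gamma$ in $\mathbb R^{Kd}$, of size at most $(1+4R\Gamma)^{Kd}$. Moving $\mathbf u$ to its nearest net point changes each difference of scores by at most $\sqrt2/2<1$. That point therefore errs only when $\mathbf u$ has margin less than $1$, and Theorem 1 applies. ■

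SCG takes $O(N+K\log K)$ time per trial after evaluating the classifiers. Hence the learner in Corollary 5 is not computationally efficient.

## 3. SCG Guessing Probability Derivation

Let $v\in\mathbb R_+^K$ be nonzero and let $u>0$. Consider the strictly concave problem

$$\max_{\lambda\ge0}\ \sum_rv_r\lambda_r-\frac12\sum_r\lambda_r^2-\frac u2\Big(\sum_r\lambda_r\Big)^2.$$

With $\Lambda=\sum_r\lambda_r$, its KKT conditions reduce to

$$\lambda_r=\max(0,\ v_r-u\Lambda),\quad\forall r.\tag{1}$$

Let $S=\{r:\lambda_r>0\}$ be the set of support classes. Summing Eq. (1) over $S$ gives

$$\lambda_r=v_r-\frac u{1+u|S|}\sum_{i\in S}v_i,\quad\forall r\in S.$$

This is the EPABF step size in Eq. (7) of the supplement to Arora and Manwani (2020), with losses $v_r$, $a_t^2=u$ and $\|\mathbf x^t\|=1$. Support classes were introduced by Matsushima et al. (2010). By Eq. (1), $S$ consists of the largest entries of $v$, so it is found by sorting.

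We use the solution to guess, with $P(r)=\lambda_r/\Lambda$. If $v$ has at most $m$ nonzero entries, Eq. (1) gives $|S|\le m$ and $\Lambda\ge\sum_rv_r-mu\Lambda$. Therefore,

$$\Lambda\ge\frac{\sum_rv_r}{1+mu},\qquad v_r=\Lambda\,(P(r)+u),\quad\forall r\in S.\tag{2}$$

The second identity will cancel the denominator in Lemma 6(i) below.

## 4. Derivation of SCG Updates

We drop the index $t$ within a trial. For a label with $P(r)>0$, there are two standard unbiased estimates of $\mathbb I_{\{r\notin Y\}}$:

$$l_r^-=\frac{\mathbb I_{\{\tilde y=r,\ r\notin Y\}}}{P(r)},\qquad l_r^+=1-\frac{\mathbb I_{\{\tilde y=r,\ r\in Y\}}}{P(r)}.$$

To compute $l_r^-$, the learner must remember that $r$ failed. The estimate $l_r^+=1-a_t\mathbb I_{\{\tilde y=r\}}$ needs no recall, but it fluctuates when $r$ is correct. The next lemma measures this effect.

Let $g_u(l)=\frac1u\mathbb E[1-e^{-ul}]$ and $\psi(z)=(e^z-1-z)/z^2$. The power series of $\psi$ shows that it increases on $z>0$.

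**Lemma 6** *Let $u>0$ and $p=P(r)>0$.*

*(i) If $r\notin Y$, then $g_u(l_r^-)\ge\frac p{p+u}$ and $g_u(l_r^+)\ge\frac1{1+u}\ge\frac p{p+u}$.*

*(ii) If $r\in Y$, then $g_u(l_r^-)=0$ and $g_u(l_r^+)\ge-\frac up\,\psi\big(\frac up\big)$.*

**Proof** If $r\notin Y$, then $g_u(l_r^-)=\frac pu(1-e^{-u/p})$ and $g_u(l_r^+)=\frac1u(1-e^{-u})$. Apply $1-e^{-z}\ge z/(1+z)$ to each.

If $r\in Y$, then $l_r^-=0$. With $z=u/p$,

$$\mathbb E[e^{-ul_r^+}]=e^{-u}(1-p+pe^z)=e^{-u}\big(1+u+uz\psi(z)\big)\le1+uz\psi(z).\qquad■$$

We can now state SCG. It uses at most $s$ marks, so we assume $m\le s$ and $\rho=s/m$. Let $M_{t-1}$ be the number of mistakes before trial $t$, and set

$$\eta=\eta_t=\frac1{81\kappa}\sqrt{\frac B{4B+M_{t-1}}},\qquad\beta=2-\frac1\rho,\qquad\nu=\beta\eta.$$

Note that $1\le\beta\le\min(2,\rho)$ and $\kappa\nu\le1/81$.

Classifier $h$ has weight proportional to $\exp(-\eta_t\tilde L_h^{t-1})$, where $\tilde L_h^t=\sum_{j\le t}\tilde l^{\,j}_{h(\mathbf x^j)}$ and the estimates $\tilde l$ are defined below. Let $q_r$ be the fraction of the weight that predicts label $r$. Let $\sigma$ order the labels by decreasing $q_r$, and define

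$$\tau=\sum_{k>s}q_{\sigma(k)},\qquad D=\sum_r\min(q_r,8\nu).$$

In each case below, SCG chooses $\lambda\ge0$ and guesses with $P(r)=\lambda_r/\Lambda$, where $\Lambda=\sum_r\lambda_r$. It sets $\tilde l_r=0$ whenever $\lambda_r=0$.

- **Case 1:** $\tau\le40\kappa\nu$. Almost all the weight lies on $s$ labels. Let $v_r=q_r$ for $r\in\{\sigma(1),\dots,\sigma(m)\}$, and let $v_r=0$ otherwise. Solve Eq. (1) with $u=\rho\eta$. Set $\tilde l_r=\rho\,l_r^-$ on the support set $S$. Each label of $S$ has its own mark.

- **Case 2:** $\tau>40\kappa\nu$ and $D\le35\kappa\nu$. Let $S=\{r:q_r\ge8\nu\}$. The weight outside $S$ is at most $D<\tau$, so $|S|>s$. Set $\lambda_r=q_r-4\nu$ on $S$, and $\lambda_r=0$ elsewhere. With $F=\{\sigma(1),\dots,\sigma(m-1)\}\subset S$, set
$$\tilde l_r=\beta\,l_r^-\quad(r\in F),\qquad\tilde l_r=\beta\,l_r^+\quad(r\in S\setminus F).$$
Each label of $F$ has its own mark. All other labels share the last mark.

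- **Case 3:** $\tau>40\kappa\nu$ and $D>35\kappa\nu$. The weight is spread over many labels. For every $r$, set
$$d_r=\frac{35\kappa\nu}D\min(q_r,8\nu),\qquad\lambda_r=q_r-d_r+\frac\nu b,\qquad\tilde l_r=\beta\,l_r^+.$$
A single mark is used.

In every case $\tilde l$ can be computed from the record, so SCG has recall $m$. Also,

$$\mathbb E[\tilde l_r]\le\rho\,\mathbb I_{\{r\notin Y\}},\quad\forall r.\tag{3}$$

Freezing light labels is an idea of Allenberg et al. (2006), and Allen-Zhu et al. (2018) also treat heavy and light labels differently. Here we lower the probabilities of the wrong labels slightly, and this saving pays for the fluctuation of $l^+$ on the correct ones.

## 5. Proof of Theorem 1: SCG Bound

**Proof** For a vector $w$ and a set of labels $A$, write $w(A)=\sum_{r\in A}w_r$. Define

$$\Delta_t=\frac1{\eta_t}\sum_rq_r\big(1-e^{-\eta_t\tilde l_r}\big).$$

We first show that, conditionally on everything up to and including $Y^t$,

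$$\mathbb E[\Delta_t]\ge(1-81\kappa\eta)\,P(Y^c).\tag{4}$$

- **Case 1:** Lemma 6 with $u=\rho\eta$, together with Eq. (2), gives
$$\mathbb E[\Delta_t]\ge\rho\sum_{r\in S\setminus Y}\frac{q_rP(r)}{P(r)+\rho\eta}=\rho\Lambda\,P(Y^c).$$
The $m$ heaviest labels carry at least a fraction $m/s$ of the weight of the $s$ heaviest. So $\sum_rv_r\ge(1-\tau)/\rho$. Since $m\rho=s$, Eq. (2) gives
$$\rho\Lambda\ge\frac{1-\tau}{1+s\eta}\ge1-\tau-s\eta\ge1-81\kappa\eta.$$

- **Case 2:** We have $0\le q_r-\lambda_r\le\min(q_r,8\nu)$ for every $r$. Hence $1-D\le\Lambda\le1$. On $S$, we have $P(r)\ge\lambda_r\ge q_r/2\ge4\nu$.

  Let $W=S\setminus Y$ and $k=|W|$. Since $|Y|\le s$, we have $q(Y^c)\ge\tau$, and so $q(W)\ge\tau-D\ge5\kappa\nu$. Thus
$$k\ge1,\qquad\lambda(W)\ge2.5\,s\nu.\tag{5}$$

  We apply Lemma 6 with $u=\nu$. Each $r\in W$ contributes to $\mathbb E[\Delta_t]/\beta$ at least
$$\frac{q_r\lambda_r}{\lambda_r+\nu}=q_r-\frac{\nu q_r}{q_r-3\nu}\ge q_r-1.6\nu=\lambda_r+2.4\nu.$$
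Each correct label in $S\setminus F$ contributes at least $-2\nu\psi(1/4)\ge-1.2\nu$. All remaining labels contribute zero.

  At least $m-1-k$ labels of $F$ are correct. So the number of correct labels in $S\setminus F$ is at most $s-m+1+k\le s-m+2k$. Adding the contributions, we get
$$\mathbb E[\Delta_t]\ge\beta\big(\lambda(W)-1.2\nu(s-m)\big).$$
Using $\beta=1+(s-m)/s\le2$ and Eq. (5),
$$\mathbb E[\Delta_t]\ge\lambda(W)+(s-m)\Big(\frac{\lambda(W)}s-2.4\nu\Big)\ge\lambda(W).$$
Finally, $\lambda(W)=\Lambda P(Y^c)$ and $\Lambda\ge1-70\kappa\eta$.

- **Case 3:** Here $\Lambda=1-34\kappa\nu$ and $P(r)\ge\lambda_r\ge\nu/b$. So $z_r=\nu/P(r)\le b$, and $q_r\le\lambda_r+8\nu\le P(r)(1+8z_r)$.

  By Lemma 6(ii), a correct label lowers $\mathbb E[\Delta_t]/\beta$ by at most
$$\nu(1+8b)\psi(b)\le\frac{9\nu e^b}b=\frac{9e\kappa\nu}s.$$
The correct labels together lower it by at most $25\kappa\nu$.

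  By Lemma 6(i), the wrong labels contribute at least $q(Y^c)-\nu$. Since $d(Y^c)\ge35\kappa\nu-8s\nu$,
$$q(Y^c)\ge\lambda(Y^c)+d(Y^c)-\kappa\nu\ge\lambda(Y^c)+26\kappa\nu.$$
As $\kappa\ge1$ and $\beta\ge1$, it follows that $\mathbb E[\Delta_t]\ge\lambda(Y^c)=\Lambda P(Y^c)$. Here $\Lambda\ge1-68\kappa\eta$.

This proves Eq. (4) in all three cases.

We now sum over trials, using the potential argument for decreasing rates (de Rooij et al. (2014)) and self-confident tuning (Auer et al. (2002b)). Let

$$\Phi_t(\eta)=-\frac1\eta\ln\Big(\frac1N\sum_he^{-\eta\tilde L_h^t}\Big).$$

By the power mean inequality, $\Phi_t$ is nonincreasing in $\eta$. Since $-\ln z\ge1-z$, we have $\Delta_t\le\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)$. The rates $\eta_t$ do not increase and $\Phi_0=0$. Therefore,

$$\sum_{t=1}^T\Delta_t\le\Phi_T(\eta_T)\le\tilde L_h^T+\frac{\ln N}{\eta_T}.\tag{6}$$

Taking expectations and using Eq. (3) and Eq. (4),

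$$\mathbb E[M]\le\rho\,\mathbb E[L_h]+\mathbb E\Big[\sum_t81\kappa\eta_t\,\mathbb I_{\{\tilde y^t\notin Y^t\}}+\frac{\ln N}{\eta_T}\Big].$$

The sum equals $\sum_{i=1}^M\sqrt{B/(4B+i-1)}$, which is at most $2\sqrt{BM}$. Also $\ln N/\eta_T\le2B+\sqrt{BM}$. Jensen's inequality gives

$$\mathbb E[M]\le\rho\,\mathbb E[L_h]+2B+3\sqrt{B\,\mathbb E[M]}.\tag{7}$$

Solving this quadratic inequality yields $\sqrt{\mathbb E[M]}\le\sqrt{\rho\,\mathbb E[L_h]}+3.6\sqrt B$. Substituting back into Eq. (7) proves the theorem. ■

## 6. Proof of Theorem 2: Recall Lower Bound

The adversary moves errors away from one label without changing the distribution of the marks. Hiding a change in the kernel of a feedback matrix is an idea from partial monitoring (Piccolboni and Schindelhauer (2001)). Here the learner chooses a new matrix in every trial, so the errors must also be moved afresh in every trial.

**Proof** The adversary always presents the instance given by the hypothesis. Rename the labels so that $h_i\in\mathcal H$ predicts $i$ there, for $i\in[s]$. Let $\epsilon=\mu/T\le1/(2s)$.

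In trial $t$, form the $m\times s$ matrix

$$V^t_{zr}=P_t(r)\,\phi_t(z\mid r),\qquad z\in[m],\ r\in[s].$$

Let $\Pi^t$ be the orthogonal projection of $\mathbb R^s$ onto the row space of $V^t$, and let $Q^t=I-\Pi^t$. These matrices are functions of the record, and they satisfy

$$V^tQ^t=0,\qquad\sum_i\Pi^t_{ii}\le m,\qquad\sum_i(Q^t_{ri})^2=Q^t_{rr}\le1.\tag{8}$$

We define $s+1$ adversaries. Each chooses either $Y^t=[s]$ or $Y^t=[s]\setminus\{r\}$ for some $r\in[s]$.

- **Adversary 0** removes each label $r$ with probability $\epsilon$.
- **Adversary $i$**, for $i\in[s]$, removes label $r$ with probability $\epsilon(1-Q^t_{ri})$.

These probabilities lie in $[0,2\epsilon]$, so their sum is at most $1$. Since $s\ge2$, the set $Y^t$ is nonempty. Let $\mathbb P_i$ and $\mathbb E_i$ refer to adversary $i$.

*The marks.* Given the record, the probability of a mistake with mark $z$ under adversary $i$ is

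$$\epsilon\sum_{r\le s}V^t_{zr}(1-Q^t_{ri})+\sum_{r>s}P_t(r)\phi_t(z\mid r).$$

By Eq. (8), this is the same as under adversary 0. In particular, every trial is a mistake with probability at least $\epsilon$. Hence $\mathbb E_i[M]\ge\mu$ for every $i$.

*The correct guesses.* The probability of a correct guess $r\le s$ is $P_t(r)(1-\epsilon)$ under adversary 0. Under adversary $i$ it is $P_t(r)(1-\epsilon+\epsilon Q^t_{ri})$, which is at least $P_t(r)/2$. We bound the KL divergence of each trial by its $\chi^2$ divergence. The chain rule, applied to the laws of the record, gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2\epsilon^2\,\mathbb E_0\Big[\sum_t\sum_{r\le s}P_t(r)(Q^t_{ri})^2\Big].$$

Summing over $i$ and using Eq. (8),

$$\sum_{i=1}^s\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2\epsilon^2T.\tag{9}$$

*The comparator.* Let $Z_i=\frac1T\sum_t\Pi^t_{ii}\in[0,1]$, so that $\sum_iZ_i\le m$. Adversary $i$ removes label $i$ with probability $\epsilon\Pi^t_{ii}$. Therefore $\mathbb E_i[L_{h_i}]=\mu\,\mathbb E_i[Z_i]$.

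Regard $\mathbb P_0$ and $\mathbb P_i$ as vectors indexed by the finitely many possible records. Applying the triangle inequality to $\sqrt{Z_i\mathbb P_i}$ and $\sqrt{Z_i\mathbb P_0}$ gives

$$\sqrt{\mathbb E_i[Z_i]}\le\sqrt{\mathbb E_0[Z_i]}+\big\|\sqrt{\mathbb P_i}-\sqrt{\mathbb P_0}\big\|_2\le\sqrt{\mathbb E_0[Z_i]}+\sqrt{\mathrm{KL}(\mathbb P_0\|\mathbb P_i)}.$$

The last step is the standard bound on the Hellinger distance. Taking Euclidean norms over $i$ and using Eq. (9),

$$\sum_{i=1}^s\mathbb E_i[Z_i]\le\big(\sqrt m+\epsilon\sqrt{2T}\big)^2.$$

So some $i$ satisfies

$$\mathbb E_i[L_{h_i}]\le\frac\mu s\Big(\sqrt m+\mu\sqrt{2/T}\Big)^2=\frac\mu\rho\Big(1+\mu\sqrt{\frac2{mT}}\Big)^2.\qquad■$$

## 7. Proof of Theorem 3: Noise-Free Lower Bound

For $s=1$, this order is known (see Filmus et al. (2024)). For general $s$ we use random advice and a change of measure, in the spirit of Auer et al. (2002a) and Seldin and Lugosi (2016).

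**Proof** Let $s'=\min(s,\lfloor K/2\rfloor)$. Since $K\ge10$, we have $\ln(K/s')\le b$. Also $\kappa\ln N\ge24$, so $T\ge\kappa\ln N/48$.

Draw each $\mathbf x^t$ uniformly from $[K]^N$. Under $\mathbb P_0$, let $Y^t$ be a uniform set of $s'$ labels. Under $\mathbb P_i$, let it be a uniform set of $s'$ labels containing $x_i^t$. Then the $i$-th coordinate map never errs under $\mathbb P_i$.

Let $n_i^t$ count the trials $j\le t$ with $\tilde y^j=x_i^j$. Consider the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ for the instances, guesses and feedback. A trial with $\tilde y^t=x_i^t$ multiplies it by $K/s'$ or by $0$. Any other trial multiplies it by at most $K/(K-1)$.

Let $\omega_i$ be this ratio before trial $t$, multiplied by $\mathbb I_{\{n_i^{t-1}<4T/K\}}$. Then $\mathbb E_0[\omega_i]\le1$ and

$$\ln\omega_i\le\frac{4Tb}K+\frac T{K-1}\le\frac{6T}\kappa\le\frac{\ln N}4.$$

Let $X_r=\sum_i\omega_i\mathbb I_{\{x_i^t=r\}}$. Given the past, each $X_r$ has mean $\sum_i\omega_i/K$, and the variances sum to at most $\sum_i\omega_i^2\le N^{3/2}$. The largest deviation from the mean is at most the Euclidean norm of all the deviations. Thus

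$$\sum_i\mathbb P_i\big(\tilde y^t=x_i^t,\ n_i^{t-1}<4T/K\big)\le\mathbb E_0\big[\max_rX_r\big]\le\frac NK+N^{3/4}\le\frac{2N}K.$$

Summing over $t$, some $i$ satisfies $\mathbb E_i[\min(n_i^T,4T/K)]\le2T/K$. So $n_i^T<4T/K$ with probability at least $1/2$.

Under $\mathbb P_i$, a guess other than $x_i^t$ is wrong with conditional probability $1-\frac{s'-1}{K-1}\ge\frac12$. Therefore,

$$\mathbb E_i[M]\ge\frac12\,\mathbb E_i[T-n_i^T]\ge\frac T4\Big(1-\frac4K\Big)\ge\frac T8\ge\frac{\kappa\ln N}{400}.\qquad■$$

## 8. Proof of Theorem 4: Exact Price

**Proof** For part (a), we take the three ranges of $c$ in turn.

- **Case 1:** $0\le c<1$. The adversary repeats an instance at which two classifiers predict different labels. In each trial it makes exactly one of these two labels correct, uniformly at random. Then $\mathbb E[M]\ge T/2$, while either classifier has $\mathbb E[L_h]=T/2$. Hence $(1-c)T/2\le\Psi_c(T)\le T$.

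- **Case 2:** $1\le c<\rho$. Here $m<s$. Fix $\delta>0$ with $c(1+\delta)^2<\rho$, and take $\mu=\delta\sqrt{mT/2}$. For large $T$, Theorem 2 gives
$$\Psi_c(T)\ge\Big(1-\frac{c(1+\delta)^2}\rho\Big)\delta\sqrt{\frac{mT}2}.$$
The upper bound is attained by Exp4 (Auer et al. (2002a)), which has recall one. To check it in our protocol, take a constant rate $\eta\le1/(2K)$, with $P(r)=(1-K\eta)q_r+\eta$ and $\tilde l_r=l_r^+$. Lemma 6 gives
$$\mathbb E[\Delta_t]\ge q(Y^c)-\eta-2s\eta\ge P(Y^c)-4K\eta.$$
By Eq. (6), $\mathbb E[M]\le\mathbb E[L_h]+\ln N/\eta+4K\eta T$. Choose $\eta=T^{-1/2}$ for large $T$.

- **Case 3:** $c>\rho$. Theorem 1 and the AM-GM inequality give
$$\Psi_c(T)\le13B+\frac{9B\rho}{4(c-\rho)}.$$

For part (b), the upper bound is Theorem 1, and $V(L)\ge\kappa\ln N/400$ is Theorem 3. It remains to show $V(L)\ge\rho L$ for $L\ge1$.

If $m<s$, fix $0<\mu<\rho L$. For large $T$, the adversary of Theorem 2 has $\mathbb E[L_h]\le L$ and $\mathbb E[M]\ge\mu$. Now let $\mu\to\rho L$. If $m\ge s$, use the adversary of Case 1 with $T=2L$. ■

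## 9. Conclusion

Against an adaptive adversary, forgetting wrong guesses multiplies the loss of the comparator by $\max(1,s/m)$. In the worst case over large classes, it leaves the order of the noise-free mistake bound unchanged. Thus, in the single-label setting of EPABF, discarding the wrong guess is no obstacle to small-loss bounds. With several correct labels, a learner needs as many marks as there can be correct labels.

Theorem 2 uses the adaptivity of the adversary, and we make no corresponding claim for oblivious adversaries. We also do not show that the square-root term of Theorem 1 is optimal for all parameters, or determine $\Psi_c(T)$ at $c=\rho$.
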